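# Multiserver-Job Response Time Without Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiserver-job (MSJ) system, a job holds several servers at once. Grosof, Hong, Harchol-Balter and Scheller-Wolf determined the mean response time of this system under First-Come First-Served (FCFS) service, for Poisson arrivals and phase-type durations. For a fixed number of servers and a fixed job distribution, the additive error of their formula is bounded over all stable arrival rates. Their proof couples the MSJ system to an auxiliary queue and studies the busy periods and renewal cycles of the pair.

We give a short proof of the same theorem, under the same assumptions, by applying two test functions directly to the MSJ system. A quadratic test function produces the formula. A truncated linear test function shows that the queue is rarely short when the load is high, which controls the error. No coupling, auxiliary open queue, or busy-period estimate is needed.

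## 1 Introduction

Many heavy-traffic formulas come from one principle: in steady state, the square of the queue length has zero mean drift. The difficulty usually lies in the states where the queue is short, because there the system follows different rules. This paper gives a simple way to handle those states in the multiserver-job model.

**Multiserver jobs:** Each job asks for some of the $k$ servers and keeps them until it completes. Under FCFS, a job that does not fit blocks all jobs behind it. Servers can therefore sit idle however long the queue is.

**Response time under FCFS:** Grosof, Hong, Harchol-Balter and Scheller-Wolf [10, Theorem 4.2] proved that, with Poisson($\lambda$) arrivals and phase-type durations,

$$
\mathbb E[T^{\rm MSJ}]=\frac1{\lambda^*}\,\frac{1+\Delta(Y_d^{\rm Sat},Y^{\rm Sat})}{1-\lambda/\lambda^*}+O_\lambda(1).
$$

Both $\lambda^*$ and the numerator are determined by the *saturated system*, a finite Markov chain in which jobs never run out.

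**Why the known proof is long:** Call the states with at most $k$ jobs the *boundary*. The proof in [10] first analyzes an auxiliary At-least-$k$ queue. To transfer the result, it needs two facts:

1. The MSJ system is on the boundary with probability $O(\lambda^*-\lambda)$.
2. Its $k$ oldest jobs are distributed as in the saturated system, up to an error $O(\lambda^*-\lambda)$.

Both are obtained by coupling the two queues. This takes a bound on the time to merge, a busy-period bound, a bound on the time spent merged that uses two more coupled systems, and a renewal-reward argument with its own recurrence proof [10, Lemmas 6.2–6.4, Appendices F and G].

**Proof structure:** We remove the need for the second fact by adding a bounded correction to the quadratic test function.

We prove the first fact in a few lines. As in [10], there is a function $V$, close to the number of jobs, whose drift off the boundary is $\lambda-\lambda^*$. Fix a state $z$ far enough above the boundary. The function $(V-V(z))^+$ vanishes on the boundary, so its drift is at least $\lambda-\lambda^*$ in every state. At $z$ its drift is at least $\lambda$. Its mean drift is zero, so $z$ has probability at most $(\lambda^*-\lambda)/\lambda$. Flow balance carries this bound down to the boundary.

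**What is assumed:** We use Little's law, the Foster–Lyapunov criterion, and the convergence of finite Markov chains. We use no result of [10].

The sections are as follows:

- Section 2 reviews earlier work and the origin of the ideas used here.
- Section 3 defines the model.
- Section 4 states the theorem.
- Section 5 computes the drift of the quadratic test function.
- Section 6 bounds the boundary probability and proves the theorem.
- Section 7 records what the same proof gives for other models.

## 2 Prior work

### 2.1 Multiserver-job model

Exact response times are known for two servers with exponential durations [3]. Stability is usually studied through the saturation rule of Baccelli and Foss [1]. The general response time formula is due to [10], and Grosof and Ayhan [8] use it to study systems with a growing number of servers. We know of no earlier proof of this formula other than the coupling argument of [10].

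### 2.2 Markov-modulated queues

The function $\Delta$ solves a Poisson equation. We take its name, and its use to give the queue length a constant drift, from [10]. Grosof, Hong and Harchol-Balter [9] extend that approach to modulated arrivals and trace it to Falin and Falin [7] and Dimitrov [5]. The first two terms of our quadratic test function are a variant of the test function in [9]. Hurtado-Lange and Grosof [11] combine Poisson equations with transforms, and they also solve a second Poisson equation whose data come from the first.

In [5, 7, 9, 11] the modulating chain is unaffected by the queue. This fails in the MSJ system, because a completed job is not immediately replaced when the queue is short.

### 2.3 Drift method

We work within the drift method of Eryilmaz and Srikant [6]. Adding corrections that average out a modulating chain is the classical perturbed test function method [12]. Truncated Lyapunov functions give tail bounds in Bertsimas, Gamarnik and Tsitsiklis [2], and one is used for moment bounds in [10, Appendix A]. Measuring occupation through the convexity of a test function is the idea behind Tanaka's formula; see [4] for a version for Markov chains.

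The contribution here is to observe that one truncation and one correction replace the entire coupling argument.

## 3 Model

### 3.1 Multiserver-job model

There are $k$ servers, and jobs arrive as a Poisson process of rate $\lambda>0$. Each job has a server need in $\{1,\dots,k\}$ and a duration $S$. These pairs are i.i.d. Given the need, $S$ is phase-type, with a distribution that may depend on the need. A *job state* consists of a need and a phase, and the phase changes only during service.

FCFS serves the longest prefix of jobs, in arrival order, whose needs sum to at most $k$. Hence the oldest job is always in service, and only the $k$ oldest jobs can be.

The system state is $x=(n,y)$. Here $n$ is the total number of jobs, and the *front* $y$ lists the states of the $\min(n,k)$ oldest. A job's initial state is sampled when it joins the front. We keep only the states reachable from the empty state. The system can empty from any state, so this chain is irreducible.

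When a steady state exists, we denote it by $X=(N,Y)$ and the response time by $T^{\rm MSJ}$.

### 3.2 Saturated system

The saturated system always holds $k$ jobs, served by the same rule. When one completes, a fresh job is appended. Its state space $\mathbb Y$ is the finite set of lists of $k$ job states. Let $\mu_{y,y',a}$ be the rate of transitions from $y$ to $y'$ with $a\in\{0,1\}$ completions. The completion rate and the generator are

$$
\mu(y)=\sum_{y'}\mu_{y,y',1},\qquad Ag(y)=\sum_{y',a}\mu_{y,y',a}\big(g(y')-g(y)\big).
$$

This chain has exactly one closed class. To see this, fix a possible initial job state $s$. From any list, with positive probability the $k$ jobs complete one after another, oldest first, and are replaced by jobs that start in state $s$ and have not yet changed phase. So $(s,\dots,s)$ is reachable from every list.

Let $Y^{\rm Sat}$ have the unique stationary distribution, and define the throughput $\lambda^*=\mathbb E[\mu(Y^{\rm Sat})]>0$. This is also the stability threshold of the MSJ system, as the proof will confirm.

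Let $Y_d^{\rm Sat}$ be the state just after a completion, in steady state. Its distribution is the rate of completions leading to each state, divided by the total rate:

$$
\mathbb P(Y_d^{\rm Sat}=y')=\frac1{\lambda^*}\sum_y\mathbb P(Y^{\rm Sat}=y)\,\mu_{y,y',1}. \tag{1}
$$

### 3.3 Relative completions

A finite continuous-time chain with one closed class converges exponentially fast. So for any $g:\mathbb Y\to\mathbb R$, with $\bar g=\mathbb E[g(Y^{\rm Sat})]$, the function $\hat g=\int_0^\infty(e^{tA}g-\bar g)\,dt$ is finite. Integrating $\frac{d}{dt}e^{tA}g=Ae^{tA}g$ and using stationarity gives

$$
A\hat g=\bar g-g,\qquad \mathbb E[\hat g(Y^{\rm Sat})]=0. \tag{2}
$$

The *relative completions* function is $\Delta=\hat\mu$. If $C(y,t)$ counts the completions of the saturated system by time $t$, starting from $y$, then $\mathbb E[C(y,t)]=\int_0^te^{uA}\mu(y)\,du$. Therefore

$$
\Delta(y)=\lim_{t\to\infty}\big(\mathbb E[C(y,t)]-\lambda^*t\big),
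$$

which is the definition in [10]. The quantity in the theorem is

$$
\Delta(Y_d^{\rm Sat},Y^{\rm Sat}):=\lim_{t\to\infty}\mathbb E\big[C(Y_d^{\rm Sat},t)-C(Y^{\rm Sat},t)\big]=\mathbb E[\Delta(Y_d^{\rm Sat})].
$$

For $g=\mu$, the first identity in (2) reads

$$
\sum_{y',a}\mu_{y,y',a}\big(a+\Delta(y')-\Delta(y)\big)=\lambda^*\qquad\text{for all }y\in\mathbb Y. \tag{3}
$$

### 3.4 Generator

Write $r(x,x')$ for the transition rates of the MSJ system. The *drift* of a function $f$ is $Gf(x)=\sum_{x'}r(x,x')(f(x')-f(x))$. When $n>k$, a waiting job is available to refill the front, so

$$
Gf(n,y)=\lambda\big(f(n+1,y)-f(n,y)\big)+\sum_{y',a}\mu_{y,y',a}\big(f(n-a,y')-f(n,y)\big). \tag{4}
$$

The *boundary* is the finite set of states with $n\le k$. Service transition rates do not depend on $\lambda$. Fix $M\ge\lambda^*$ that bounds their total in every state.

We use two standard facts.

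**Lemma 3.1.** *Consider an irreducible Markov chain on a countable set, with bounded total transition rates.*

*(a) Suppose $f$ is bounded below, $g\ge0$ has finite sublevel sets, and $Gf\le c-g$ for a constant $c$. Then the chain is positive recurrent, and its steady state $X$ has $\mathbb E[g(X)]<\infty$.*

*(b) If $X$ is stationary and $\mathbb E\big[\sum_{x'}r(X,x')\,|f(x')-f(X)|\big]<\infty$, then $\mathbb E[Gf(X)]=0$.*

*Proof.* Part (a) is the Foster–Lyapunov criterion [13, Theorem 4.2]. For bounded $f$, part (b) follows from the balance equations. In general, clip $f$ to $[-L,L]$ and let $L\to\infty$. Clipping does not enlarge any increment, so dominated convergence applies. ∎

### 3.5 Notation

As in [10], $O_\lambda(1)$ denotes a quantity bounded uniformly over $0<\lambda<\lambda^*$. The bound may depend on $k$ and on the job distribution. We abbreviate

$$
\varepsilon=\lambda^*-\lambda,\qquad \kappa=1+\mathbb E[\Delta(Y_d^{\rm Sat})].
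$$

## 4 Results

**Theorem 4.1** ([10, Theorem 4.2]). *Fix the number of servers $k$ and a joint distribution of server need and phase-type duration. There is a constant $c$ such that, for every Poisson arrival rate $\lambda\in(0,\lambda^*)$, the MSJ FCFS system is stable and*

$$
\left|\,\mathbb E[T^{\rm MSJ}]-\frac1{\lambda^*}\,\frac{1+\Delta(Y_d^{\rm Sat},Y^{\rm Sat})}{1-\lambda/\lambda^*}\right|\le c.
$$

In our notation, the claim is that $\mathbb E[T^{\rm MSJ}]=\kappa/\varepsilon+O_\lambda(1)$.

### 4.1 Example

For $k=1$, the saturated system is a renewal process and $\lambda^*=1/\mathbb E[S]$. The constant term in the expansion of the renewal function gives $\kappa=\mathbb E[S^2]/(2\mathbb E[S]^2)$. The Pollaczek–Khinchine formula can then be written as

$$
\mathbb E[T]=\frac\kappa\varepsilon+\mathbb E[S]-\frac{\mathbb E[S^2]}{2\mathbb E[S]},
$$

so in this case the error does not depend on $\lambda$.

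## 5 Drift Proofs

We construct two functions that play the roles of $n$ and $n^2/2$. Let

$$
b(y)=\sum_{y'}\mu_{y,y',1}\big(1+\Delta(y')\big).
$$

By (1), $\mathbb E[b(Y^{\rm Sat})]=\lambda^*\kappa$. By (2), $\mathbb E[\Delta(Y^{\rm Sat})]=0$. Applying (2) to $g=b-\lambda^*\Delta$ therefore gives a function $h$ on $\mathbb Y$ with

$$
b+Ah=\lambda^*\kappa+\lambda^*\Delta. \tag{5}
$$

**Definition 5.1.** Set $\Delta(y)=h(y)=0$ for fronts with fewer than $k$ jobs, and let

$$
V(n,y)=n-\Delta(y),\qquad F(n,y)=\binom n2-n\Delta(y)+h(y).
$$

Neither function depends on $\lambda$.

**Lemma 5.1.** *For every $\lambda>0$, in every state with $n>k$,*

$$
GV=-\varepsilon,\qquad GF=\lambda^*\kappa-\varepsilon V.
$$

*Proof.* We use (4). An arrival increases $V$ by $1$. A service transition $(y,y',a)$ decreases $V$ by $a+\Delta(y')-\Delta(y)$. So (3) gives $GV=\lambda-\lambda^*$.

An arrival increases $F$ by $n-\Delta(y)=V$. Since $\binom{n-a}2-\binom n2=-a(n-1)$ for $a\in\{0,1\}$, a service transition changes $F$ by

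$$
-n\big(a+\Delta(y')-\Delta(y)\big)+a\big(1+\Delta(y')\big)+h(y')-h(y).
$$

Summing over transitions and using (3) and then (5),

$$
GF=\lambda V-\lambda^*n+b+Ah=\lambda V-\lambda^*V+\lambda^*\kappa.\qquad ∎
$$

**Corollary 5.1.** *If $\lambda<\lambda^*$, then the MSJ system is positive recurrent, $\mathbb E[N]<\infty$, and $\mathbb E[GF(X)]=0$.*

*Proof.* The function $F$ is bounded below. By Lemma 5.1 and the finiteness of the boundary, $GF\le c'-\varepsilon n$ everywhere, for some constant $c'$. Lemma 3.1(a) gives the first two claims. A transition changes $F$ by at most a constant times $n+1$, so Lemma 3.1(b) gives the third. ∎

## 6 Boundary Proofs

### 6.1 The boundary is rarely visited

Let $D=\max_y|\Delta(y)|$, and fix an integer $m>k+2D$. Neither depends on $\lambda$.

**Lemma 6.1.** *If $0<\lambda<\lambda^*$, then*

$$
\mathbb P(N\le k)\le(k+1)\,|\mathbb Y|\left(\frac M\lambda\right)^{m}\frac\varepsilon\lambda .
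$$

*Proof.* Fix a state $z$ with $m$ jobs, and let

$$
W(x)=\big(V(x)-V(z)\big)^+.
$$

On the boundary, $V\le k+D<m-D\le V(z)$, so $W$ vanishes there. We bound the drift of $W$ from below.

- If $W(x)>0$, then $x$ is off the boundary. We have $W\ge V-V(z)$ everywhere, with equality at $x$. Hence $GW(x)\ge GV(x)=-\varepsilon$.
- If $W(x)=0$, then no transition decreases $W$. Hence $GW(x)\ge0$.
- At $x=z$, no transition decreases $W$, and an arrival increases it by $1$. Hence $GW(z)\ge\lambda$.

The increments of $W$ are bounded, so $\mathbb E[GW(X)]=0$ by Lemma 3.1(b). It follows that

$$
\lambda\,\mathbb P(X=z)\le\varepsilon\,\mathbb P\big(W(X)>0\big). \tag{6}
$$

There are at most $|\mathbb Y|$ choices of $z$, so $\mathbb P(N=m)\le|\mathbb Y|\,\varepsilon/\lambda$.

In steady state, the flow from $n$ jobs to $n+1$ jobs equals the flow back. Thus $\lambda\,\mathbb P(N=n)\le M\,\mathbb P(N=n+1)$ for all $n\ge0$. Since $M/\lambda\ge1$, iterating gives $\mathbb P(N=n)\le(M/\lambda)^m\,\mathbb P(N=m)$ for each $n\le k$. Summing over these $n$ proves the lemma. ∎

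The derivation of (6) needs only that a steady state exists. If $\lambda\ge\lambda^*$, then (6) would force $\mathbb P(X=z)=0$, contradicting irreducibility. Together with Corollary 5.1, this confirms that $\lambda^*$ is exactly the stability threshold.

### 6.2 Proof of Theorem 4.1

*Proof.* Stability was shown in Corollary 5.1. Define the remainder

$$
R(n,y)=GF(n,y)+\varepsilon n-\lambda\kappa .
$$

Corollary 5.1 and Little's law, $\mathbb E[N]=\lambda\mathbb E[T^{\rm MSJ}]$, give the exact identity

$$
\mathbb E[T^{\rm MSJ}]-\frac\kappa\varepsilon=\frac{\mathbb E[R(X)]}{\lambda\varepsilon}. \tag{7}
$$

There is a constant $K$, independent of $\lambda\in(0,\lambda^*)$, with three properties:

1. $|R|\le K\varepsilon$ when $n>k$, because Lemma 5.1 gives $R=\varepsilon(\kappa+\Delta(y))$ there.
2. $|R|\le K\lambda$ when $n=0$, because only arrivals can occur there.
3. $|R|\le K$ everywhere. For $n>k$ this follows from the formula in property 1. On the finite boundary it holds because $F$ is fixed and the total transition rate is at most $\lambda^*+M$.

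**Case $\lambda\ge\lambda^*/2$.** By properties 1 and 3,

$$
|\mathbb E[R(X)]|\le K\varepsilon+K\,\mathbb P(N\le k).
$$

By Lemma 6.1, this is at most a constant times $\varepsilon$. Since $\lambda\ge\lambda^*/2$, the right side of (7) is bounded.

**Case $\lambda<\lambda^*/2$.** A nonempty system has at least one job in service. By Little's law, the mean number of jobs in service is $\lambda\mathbb E[S]$. Hence $\mathbb P(N\ge1)\le\lambda\mathbb E[S]$. By properties 2 and 3,

$$
|\mathbb E[R(X)]|\le K\lambda+K\,\mathbb P(N\ge1)\le K(1+\mathbb E[S])\,\lambda .
$$

Since $\varepsilon>\lambda^*/2$, the right side of (7) is again bounded. ∎

## 7 Extensions: Other boundary behavior

The proof never uses the detailed transitions on the boundary, so it also gives the following.

**Proposition 7.1.** *Consider irreducible Markovian queues, indexed by $\lambda$, on a common set of states $(n,y)$ with finitely many states for each number of jobs $n$. Assume that:*

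- *in every state, single arrivals occur at total rate $\lambda$;*
- *every other transition removes at most one job, and its rate does not depend on $\lambda$;*
- *for some $k\ge1$, (4) holds whenever $n>k$, for a finite service chain on $\mathbb Y$ with one closed class and throughput $\lambda^*>0$.*

*Then $\mathbb E[T]-\kappa/\varepsilon$ is bounded over $\lambda\in[\lambda^*/2,\lambda^*)$. If also $\mathbb P(N\ge1)/\lambda=O_\lambda(1)$, then it is bounded over all $\lambda\in(0,\lambda^*)$.*

*Proof.* In Definition 5.1, replace $\Delta$ and $h$ by $0$ in the states with $n<k$ or $y\notin\mathbb Y$. Then $F=0$ in all states with $n=0$. Only arrivals change $F$ in those states, so property 2 still holds. The rest of Sections 5 and 6 is unchanged, except that the final hypothesis replaces the bound $\mathbb P(N\ge1)\le\lambda\mathbb E[S]$. ∎

**Markovian service rate:** Take $k=1$, and let an irreducible finite service chain with positive throughput run independently of the queue. Let $\tau$ be the largest mean time to the next completion, over all its states. Little's law for the head of the queue gives $\mathbb P(N\ge1)\le\lambda\tau$. So Proposition 7.1 also yields the response time formula for this model, [10, Theorem 4.1], at all stable loads.

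**Finite skip models:** Proposition 7.1 covers those finite skip models of [10, Section 7] that satisfy its assumptions. Some condition at low load is necessary. An M/M/1 server that, after emptying, waits for two jobs before restarting has $\kappa=1$ and $\mathbb E[T]=1/\varepsilon+1/(2\lambda)$.

## 8 Conclusion

The mean response time formula of [10] for the MSJ FCFS system follows from two test functions. The quadratic function $F$ reduces the error to the identity (7), and the truncation $(V-V(z))^+$ bounds the contribution of the boundary.

We have not tried to make the additive constant small, and the bound in Lemma 6.1 grows exponentially with $m$. Since (7) is exact, sharper estimates of the boundary probabilities would give sharper bounds on response time.
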